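# The Worst-Case Price of Model Size in Forward Regression Is $s\log\log s$, with Bounds for Generalized Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Honda and Lin (2020) multiply the stopping threshold of forward selection by the size of the current model $S$. We determine how this size really enters. Consider least squares regression with $p$ covariates, $s$ of them relevant, and sub-Gaussian errors. The design is arbitrary, except that its sparse eigenvalues of order a large multiple of $s$ are bounded above and below. We prove that all noiseless, nearly greedy paths together visit only $\exp\{O(s\log\log s)\}$ models, however large $p$ is. Suppose that $n$ times the smallest squared nonzero coefficient exceeds a large multiple of $\log p+s\log\log s$. Then, with high probability, a threshold of order $\log p+|S|\log\log|S|$ stops forward regression exactly when all relevant covariates are in, and the squared error is $O(s\log\log s/n)$. For $p\ge s^C$ and $n\ge Cs\log p$, a worst-case design shows that none of these four orders can be lowered. For generalized varying coefficient models with $L$ basis functions, under curvature, growth and signal conditions, a threshold of order $L+\log p+|S|\log|S|$ can replace $L|S|\log p$.

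**Key words and phrases:** B-spline basis, forward procedure, Rademacher–Menshov inequality, screening consistency, selection bias, stopping rule.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses, observed with covariates $\boldsymbol X_i\in R^p$ and index variables $Z_i\in[0,1]$. A generalized varying coefficient model (GVCM) specifies
$$\mathrm E(Y_i)=b'\{\boldsymbol X_i^T\boldsymbol g^*(Z_i)\},\tag{1.1}$$
where $b$ is the cumulant function of an exponential family. The function $g_j^*$ is nonzero only for $j$ in a set $\mathcal M$ of size $s\ge1$, and it is approximated by $L$ B-splines. Linear regression is the case $b(\theta)=\theta^2/2$, $L=1$. We treat the covariates as fixed. Random covariates are covered by conditioning.

Forward selection adds one covariate at a time. Its screening properties were established by Wang (2009) and Ing and Lai (2011) for linear models, and by Cheng, Honda and Zhang (2016) for varying coefficient models. Zheng, Hong and Li (2020) treated generalized linear models, and Honda and Lin (2020) treated (1.1).

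The last paper drew attention to a difficulty in stopping. The current model $S$ was chosen from the same data, so it may inflate the likelihood ratio statistic of the next irrelevant covariate. Honda and Lin therefore require this statistic to exceed a diverging multiple of $L|S|\log p$. They also report that a size-free criterion does about as well in simulations, although it lacks a justification.

The product $|S|\log p$ comes from a bound over all submodels, and as such it cannot be improved (Berk et al. (2013); Bachoc, Blanchard and Neuvial (2018)). The same product appears in the best guarantees known to us for purely forward procedures under sparse eigenvalue conditions alone. Zhang (2011a) and Kozbur (2020) obtain $O(s)$ selected covariates and squared error $O(s\log p/n)$. This gives screening when $n\min_{j\in\mathcal M}g_j^{*2}\gg s\log p$. See also Somani et al. (2018). The order $\log p$ suffices under incoherence conditions that exclude false selections (Cai and Wang (2011); Amiraz, Krauthgamer and Nadler (2021)), or when backward steps are allowed (Zhang (2011b)).

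We find the exact worst-case orders for linear forward regression with sub-Gaussian errors and bounded sparse eigenvalues of order $Cs$.

| Quantity | Bound from all submodels | Exact order |
|---|---|---|
| Log number of candidate models | $s\log p$ | $s\log\log s$ |
| Stopping threshold | $s\log p$ | $\log p+s\log\log s$ |
| Required $n\min_{j\in\mathcal M}g_j^{*2}$ | $s\log p$ | $\log p+s\log\log s$ |
| $n\times$ squared error, given that signal | $s\log p$ | $s\log\log s$ |

The lower bounds hold for $p\ge s^C$ and $n\ge Cs\log p$. Thus the model size does matter, but it is added to $\log p$ rather than multiplied by it, and its contribution is slightly more than linear. For least squares with general $L$ and strong enough signals, the worst-case squared error has order $s(L+\log\log s)/n$. For other families, under further regularity conditions, we prove the upper bounds with $\log s$ in place of $\log\log s$.

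The iterated logarithm has the following source. Only $O(s)$ covariates compete at any one step. Over the whole path, however, a factor $(\log s)^c$ more can be competitive, each for a short time. If the noise decides among $(\log s)^c$ tied candidates, the winner has a squared noise score of order $\log\log s$. The main work is to show that the order of selection, which can carry $s\log s$ bits, does no further harm.

We use several older ideas. Comparison with a noiseless weak greedy path appears in Bühlmann (2006) and Ing and Lai (2011). Our dyadic argument is that of the Rademacher–Menshov theorem, and our example is modeled on the harmonic-kernel proof of its sharpness (see Kashin and Saakyan (1989)). We also use Maurey's sampling method (Pisier (1981)) and the container idea of Kleitman and Winston (1982). A column weakly correlated with many others appears in Berk et al. (2013).

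Section 2 states the results and Section 3 constructs the worst-case design. Section 4 proves the theorems and Section 5 concludes. The lemmas are proved in the supplementary material at the end.

Throughout, $p\ge3$, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change from line to line and never depend on $n,p,s,L$. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

## 2. Forward selection procedure

### 2.1 Notation

Let $B(z)\in R^L$ be an equispaced B-spline basis of fixed degree. Let $W_j$ be the $n\times L$ matrix with rows $(L/n)^{1/2}X_{ij}B(Z_i)^T$. Put $W_S=(W_j)_{j\in S}$ and $W=W_{\{1,\dots,p\}}$, and let $P_S$ be the projection on the column space of $W_S$. With this scaling, a block $\beta_j$ representing the spline $g_j$ has $\|\beta_j\|^2\asymp n\int g_j^2$.

The log-likelihood is $\ell(\beta)=Y^TW\beta-\sum_ib\{(W\beta)_i\}$. Let $\widehat\beta^S$ maximize it over vectors supported in $S$, and put
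$$\widehat D(j|S)=2\{\ell(\widehat\beta^{S\cup\{j\}})-\ell(\widehat\beta^S)\},\qquad \widehat G_j(S)=W_j^T\{Y-b'(W\widehat\beta^S)\}.$$
We call $\widehat D(j|S)$ the gain of $j$.

Let $\beta^*$, with support $\mathcal M$, represent the spline approximation of $\boldsymbol g^*$, and put $\beta_{\min}=\min_{j\in\mathcal M}\|\beta_j^*\|$. Replacing $Y$ by $b'(W\beta^*)$ defines the noiseless quantities $\bar\ell$, $\beta^S$, $D(j|S)$ and $G_j(S)$. Finally, let $R(S)=2\{\bar\ell(\beta^*)-\bar\ell(\beta^S)\}\ge0$.

### 2.2 Forward selection procedures

Fix a nondecreasing threshold function $\tau$ and start from $S_0=\emptyset$. At step $k$, put $S=S_{k-1}$.

**(1)** Forward regression (FR) chooses $j_k\notin S$ maximizing $\widehat D(j|S)$. The sequentially conditional procedure (SC) instead maximizes the increase of $\ell$ obtained by fitting $\beta_j$ with $\widehat\beta^S$ held fixed.

**(2)** If $\widehat D(j_k|S)>\tau(|S|)$, set $S_k=S\cup\{j_k\}$ and continue. Otherwise return $\widehat{\mathcal M}=S$.

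These are the two procedures of Honda and Lin (2020), with a general threshold and no forced intercept. In linear regression, SC is orthogonal matching pursuit.

### 2.3 Critical assumptions and main theorems

**Assumption W:** For a constant $\kappa\ge1$ and all $|S|\le K$, the eigenvalues of $W_S^TW_S$ lie in $[1/\kappa,\kappa]$.

The technical Assumptions B, CF and E are given in Section 4.1. They distinguish two cases. *Case N* is least squares with sub-Gaussian errors. *Case G* is a general family with bounded curvature, bounded covariates and $s^3L^2\log p=O(n)$. Put $h(0)=0$ and, for $k\ge1$,
$$h(k)=\begin{cases}k\log\min\{16k,\ L\log(16k)\}&\text{in Case N},\\ k\log(16k)&\text{in Case G}.\end{cases}$$

For $0<\alpha\le1$, an *$\alpha$-path* is a sequence $S_0=\emptyset$, $S_t=S_{t-1}\cup\{j_t\}$ such that every step satisfies
$$\mathcal M\not\subset S_{t-1}\quad\text{and}\quad D(j_t|S_{t-1})\ge\alpha\max_jD(j|S_{t-1}).$$
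Let $\mathcal F_\alpha$ be the family of all sets lying on some $\alpha$-path. This family is not random.

**Theorem 1.** *Suppose that Assumptions W and B hold. There are constants $C_0,C$, depending only on $\kappa$ and $\alpha$, such that if $K\ge C_0s$, then every member of $\mathcal F_\alpha$ has at most $C_0s/2$ elements and*
$$\log|\mathcal F_\alpha|\le Ch(s).$$

The bound on the sizes is essentially due to Zhang (2011a). The new part is the count, which allows us to replace the union bound over all submodels.

**Theorem 2.** *Suppose that Assumptions W, B, CF and E hold. There are constants $C_0,C_1,C_2$, depending only on $\kappa$, with the following property. Assume $K\ge C_0s$ and*
$$\tau(s)\ge C_1\{L+\log p+h(s)\},\qquad \beta_{\min}^2\ge C_1\tau(C_0s).\tag{2.1}$$
*Let $0<t\le\log p$. Then, with probability at least $1-2e^{-t}$, each of FR and SC returns the first model on its path that contains $\mathcal M$. This model has at most $C_0s$ elements, and*
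$$\|\widehat\beta^{\widehat{\mathcal M}}-\beta^*\|^2\le C_2\{sL+h(s)+t\}.\tag{2.2}$$

The threshold does not require knowledge of $s$. For
$$\tau(|S|)=\xi\{L+\log p+h(|S|)\},\qquad \xi\ge C_1,$$
condition (2.1) holds once $\beta_{\min}^2\ge C\xi\{L+\log p+h(s)\}$. In Case N, the right side of (2.2) is at most $C[s\{L+\log\log(16s)\}+t]$, which does not involve $p$.

**Remark 1.** Honda and Lin (2020) take $L\asymp n^{1/5}$, and their condition (2.6) implies $s=o(L)$. In that range $L+\log p+h(s)\le CL\log p$. So the size-free threshold $\xi L\log p$, with $\xi$ a large constant, meets the first condition in (2.1).

The next theorem shows that the size term cannot be dropped in general, and neither can its iterated logarithm.

**Theorem 3.** *Fix $C_*\ge1$. There are $c,C>0$, depending only on $C_*$, such that the following holds as $s\to\infty$ with $p\ge s^C$ and $n\ge CLs\log p$. There is a design, with linear B-splines if $L\ge2$, that satisfies Assumption W with $\kappa=5$ and $K=\lceil C_*s\rceil$. On this design, run least squares FR without stopping on $Y=W\beta^*+e$, where $e\sim N(0,I_n)$.*

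*(i) There is $\beta^*$ with $|\mathcal M|\le s$, with $\beta_{\min}$ as large as we please, and with $\log|\mathcal F_1|\ge cs\log\log s$, such that with probability tending to one, the first model $S\supset\mathcal M$ on the path has $|S|\le s$ and*
$$\max_j\widehat D(j|S)\ge c(L+\log p+s\log\log s),\qquad \min_{k\le K}\|\widehat\beta^{S_k}-\beta^*\|^2\ge cs(L+\log\log s).$$

*(ii) If $L=1$, there is $\beta^*$ with $|\mathcal M|\le s$ and $\beta_{\min}^2\ge c(\log p+s\log\log s)$ such that $\mathrm P(\mathcal M\subset S_K)\to0$.*

Part (ii) concerns the path itself, so no rule that stops within $K$ steps can repair it. In Case N, the error bounds of Theorems 2 and 3 match for every $L$. The threshold bounds match when $L$ is at most a power of $\log s$, and also when $L+\log p\ge s\log s$.

## 3. A worst-case design

We construct the design of Theorem 3 for $L=1$. Columns $x_t$ will enter in a fixed order. Just before each of the first half of them, a class of tied irrelevant columns will briefly be best. One further column will collect the resulting bias.

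**Step 1: the basic system.** Let $m$ be the largest even integer not exceeding $s/2$. Put
$$k_0=\lfloor m^{1/4}\rfloor,\qquad \epsilon=\Big(\sum_{k\le k_0}k^{-1}\Big)^{-1}\asymp\frac1{\log s},\qquad \gamma=1-\epsilon/4.$$
Define power series
$$\psi(z)=\sum_k\psi_kz^k=\frac{\epsilon}{\sqrt{1+\gamma^2}}\sum_{k=1}^{k_0}\frac{z^k}k,\qquad \chi(z)=\sum_k\chi_kz^k=\sqrt{1-\psi(z)^2}.$$
For large $s$ we have $\psi(1)\le3/4$, and the binomial series gives
$$\chi_0=1,\quad \chi_k\le0\ (k\ge1),\quad \sum_{k>t}|\chi_k|\le(3/4)^{t/k_0},\quad \chi(1)=\gamma\psi(1).\tag{3.1}$$
Take orthonormal vectors $u_t,v_t$, $1\le t\le m$. With terms of nonpositive index omitted, put
$$\tilde x_t=\sum_{k\ge0}(\chi_ku_{t-k}+\psi_kv_{t-k}),\qquad d_t=\sum_{k\ge0}(\chi_kv_{t-k}-\psi_ku_{t-k}),\qquad x_t=\tilde x_t-\tfrac12\tilde x_{t-1}.$$
Gram–Schmidt orthogonalization of $d_1,x_1,d_2,x_2,\dots$ yields $v_1,u_1,v_2,u_2,\dots$. Expand $\mu^0=\sum_t(v_t+\gamma u_t)$ in the vectors $x_t,d_t$, delete the terms in $d_t$ with $t\le m/2$, and call the result $\mu$.

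**Step 2: copies.** Put $q=\lfloor\epsilon^{-1/4}\rfloor$ and $\eta=\epsilon^{1/2}$. Replace each $d_t$ with $t\le m/2$ by $q$ copies $d_{t,1},\dots,d_{t,q}$. All inner products are inherited from Step 1, except that distinct copies of $d_t$ have inner product $\|d_t\|^2-(1-\eta)$. Lemma 6 shows that such vectors exist.

A *transversal* is a sequence $d_1,x_1,\dots,d_m,x_m$ that uses one copy from each class. Every transversal is isometric to the system of Step 1. The vector $\mu$ involves no copied column, so it is the same for all transversals. We denote the columns constructed so far by $W_j^\circ$, and their projections by $P_S^\circ$.

**Step 3: the collecting column.** Take a unit vector $f$ orthogonal to all $W_j^\circ$. Put $W_j=W_j^\circ+\pi_jf$, where $\pi_j=\delta/\sqrt m$ for the copies and $\pi_j=0$ otherwise. The constant $\delta>0$ is chosen so that $\delta^2K/m\le10^{-3}$. These columns, together with $f$, form the *core*.

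**Step 4: fillers.** The remaining columns lie in the orthogonal complement of the core. They are chosen in the proof of Theorem 3.

## 4. Assumptions and proofs

### 4.1 Technical assumptions

Write $e=Y-\mathrm E(Y)$.

**Assumption B:** In Case N, $b(\theta)=\theta^2/2$. In Case G, $1/\kappa\le b''\le\kappa$ and $|b'''|\le\kappa$ on $R$.

**Assumption CF:** The approximation error $r=\mathrm E(Y)-b'(W\beta^*)$ satisfies $\|r\|^2\le\kappa L$.

**Assumption E:** In Case N, $\mathrm E\exp(e_i^2/\kappa)\le2$. In Case G, $\mathrm E\exp(|e_i|/\kappa)\le2$, $|X_{ij}|\le\kappa$ and $s^3L^2\log p\le\kappa n$.

Assumption CF holds if $L\asymp n^{1/5}$ and the linear predictor is approximated uniformly within $O(L^{-2})$, as in Honda and Lin (2020).

Logistic and Poisson models satisfy Assumption B only on compact intervals. For them, fix an interval containing the entries of $W\beta^*$ and modify $b$ outside it. By concavity, this does not change a fit whose linear predictors lie in the interval. Theorem 2 then applies, with the probability that some computed fit leaves the interval added to the failure probability. Honda and Lin also confine the linear predictors to a fixed interval.

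### 4.2 Technical lemmas

Lemmas 1–5 use Assumptions W and B. All index sets in their applications have size $O(s)$, and $C_0$ is taken large enough for Assumption W to cover them. The first lemma is standard; compare Elenberg et al. (2018).

**Lemma 1.** *If $S\subset S'$ and $|S'\cup\mathcal M|\le K$, then*
$$R(S)-R(S')\asymp\sum_{j\in S'\setminus S}\|G_j(S)\|^2,\qquad R(S)\asymp\sum_{j\in\mathcal M\setminus S}\|\beta_j^*\|^2.\tag{4.1}$$
*For $|S|<K$, both $\widehat D(j|S)$ and the increase used by SC are of order $\|\widehat G_j(S)\|^2$.*

Consequently, for a fixed $c'>0$, $1\le m\le s$, $|S|\le Cs$ and $R(S)\le R_0$ with $R_0>0$,
$$\#\{j:\|G_j(S)\|^2\ge c'R_0/m\}\le Cm.\tag{4.2}$$
Otherwise $\lfloor Cm\rfloor+1$ such indices would contradict (4.1).

**Lemma 2.** *There is $c_0>0$ such that every $\alpha$-path splits into consecutive stretches with positive integer labels $m_1,m_2,\dots\le s$, where $\sum_em_e\le Cs$. In a stretch that has label $m$ and starts at $A$, every noiseless gain is at least $c_0R(A)/m$. In particular, that stretch has at most $m/c_0$ steps.*

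Lemmas 3 and 4 concern Case N. Put $\lambda=\log(16s)$ and $\Lambda=L\lambda$. Fix $m$ with $\Lambda^{16}\le m\le s$, put $w=m/\Lambda^{15}$, and fix $A$ with $|A|\le Cs$ and $R(A)\le m$. A *run* from $A$ is a sequence of additions $j_1,\dots,j_k$ whose noiseless gains are each at least $c_0$ and sum to at most $w$. Write $T=\{j_1,\dots,j_k\}$, so that $|T|\le w/c_0$.

Put $V_j=(I-P_A)W_j$ and $y_0=(I-P_A)W\beta^*$. By the Schur complement formula, the $V_j$, $j\notin A$, satisfy Assumption W with order $K-|A|$. Let $\beta(t)$ be the least squares coefficient of $y_0$ on $V_{j_1},\dots,V_{j_t}$, extended by zeros, and set $\beta(t)=\beta(k)$ for $t>k$.

Let $I=(t',t'']$ range over the integer dyadic subintervals of the shortest interval $(0,2^a]$ containing $k$. There are at most $C\lambda$ dyadic levels. Define
$$\Delta_I=\beta(t'')-\beta(t'),\qquad \phi_j(H)=\sum_I\|V_j^TV_H(\Delta_I)_H\|^2\quad(H\subset T,\ j\notin H).$$
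Thus $\phi_j(H)$ measures how much the coefficients in $H$ move the score of $j$ during the run. The increments of the fitted vector are orthogonal, so
$$\sum_I\|\Delta_I\|^2\le C\lambda w.\tag{4.3}$$
Finally, let $U_0=\{j:\|G_j(A)\|^2\ge c_0/(4\kappa)\}$. By (4.2), $|U_0|\le Cm$.

The next lemma shows that $T$ can be reached from $U_0$ in few rounds.

**Lemma 3.** *Put $\theta=c/\lambda^2$ for a small constant $c$. Every run has a chain $H_0\subset H_1\subset\dots\subset H_N=T$ with $N\le C\lambda^3$ and $H_0\subset U_0$, such that $\phi_j(H_i)\ge\theta$ for all $j\in H_{i+1}\setminus H_i$.*

The candidates for each round can be listed with very little information about the order of the run.

**Lemma 4.** *For each $H$ disjoint from $A$ with $|H|\le w/c_0$, there is a family $\mathcal C(H)$ of at most $\exp(Cw/\lambda^3)$ sets, each of size at most $C\lambda m$, with the following property. For every run from $A$ with $H\subset T$, some member of $\mathcal C(H)$ contains $\{j\in T\setminus H:\phi_j(H)\ge\theta\}$.*

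**Lemma 5.** *Suppose also that Assumptions CF and E hold. Let $\mathcal F$ be a nonrandom family satisfying the conclusions of Theorem 1, and let $0<t\le\log p$. With probability at least $1-2e^{-t}$, for all $S\in\mathcal F$ and $j\notin S$,*
$$\|\widehat\beta^S-\beta^S\|^2\le C\{sL+h(s)+t\},\qquad \|\widehat G_j(S)-G_j(S)\|^2\le C\{L+\log p+h(s)\}.$$

The last lemma uses the notation of Section 3.

**Lemma 6.** *For large $s$, the core exists and satisfies Assumption W with $\kappa=5$. Let $S$ be an initial segment of a transversal, and let $\beta_S(y)$ be the least squares coefficient of $y$ on $W_S^\circ$.*

*(i) We have $\|\beta_S(W_j^\circ)\|_1\le C$ for all $j$. For $y\perp f$ and $a\in R$,*
$$(I-P_S)(y+af)=(I-P_S^\circ)y+\{a-\pi_S^T\beta_S(y)\}(I-P_S)f,\tag{4.4}$$
*and $(I-P_S^\circ)y$ is orthogonal to $(I-P_S)f$.*

*(ii) Let $|S|<2m$ and let the noiseless response be $\mu$. The maximizers of $D(j|S)$ are exactly the next element of the transversal and, if it is copied, its copies. These have the same positive inner product with the residual.*

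### 4.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** The size bound follows from Lemma 2. There are at most $2^{Cs}$ sequences of labels. It therefore suffices to count the possible end sets of a stretch with a given start $A$ and label $m$.

By (4.2), each step has at most $Cm$ choices. So there are at most $(Cm)^{Cm}$ end sets, which gives $\log|\mathcal F_\alpha|\le Cs\log(16s)$ in both cases.

In Case N we show that there are at most $\exp(Cm\log\Lambda)$ end sets. For $m<\Lambda^{16}$ this follows from the bound just proved. Let $m\ge\Lambda^{16}$, and rescale $\beta^*$ so that $R(A)=m$. All gains in the stretch are then at least $c_0$.

Cut the stretch into maximal runs, possibly empty, separated by single steps. A run and the following step together gain more than $w$, so there are at most $\Lambda^{15}+1$ runs. Each separating step has at most $Cm\le e^{Cw}$ choices.

Given its starting set, we describe the set $T$ of a run through the chain of Lemma 3. For each $i$, name a member of $\mathcal C(H_i)$ that contains $H_{i+1}\setminus H_i$. By Lemma 4, these names have at most $e^{Cw}$ joint values.

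Write $U_0$ and the named sets one after another, each padded to a common length. This list has length at most $C\lambda^4m$. Mark the positions of $H_0,H_1\setminus H_0,\dots$ in their respective parts. There are at most $w/c_0$ marks, so the number of markings is at most
$$(C\lambda^4m/w)^{Cw}\le\exp(Cw\log\Lambda).$$
The names and the marks determine $H_0,H_1,\dots$ successively, and hence $T$. Multiplying over the runs gives $\exp(C\Lambda^{15}w\log\Lambda)=\exp(Cm\log\Lambda)$. Multiplying over the stretches completes the proof. $\square$

**Proof of Theorem 2.** By Lemma 1, either procedure selects an index $j$ with
$$\|\widehat G_j(S)\|\ge\omega\max_{j'}\|\widehat G_{j'}(S)\|,$$
where $\omega\in(0,1]$ depends only on $\kappa$. Choose $\alpha=\alpha(\kappa)$ so that $\|G_j(S)\|\ge(\omega/2)\max_{j'}\|G_{j'}(S)\|$ implies $D(j|S)\ge\alpha\max_{j'}D(j'|S)$. Work on the event of Lemma 5 for $\mathcal F_\alpha$, and denote its second bound by $\varepsilon^2$.

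Suppose that the current model $S$ belongs to $\mathcal F_\alpha$ and $\mathcal M\not\subset S$. Put $G=\max_j\|G_j(S)\|$. By (4.1),
$$G^2\ge cR(S)/|\mathcal M\setminus S|\ge c\beta_{\min}^2.$$
For large $C_1$, (2.1) gives $\varepsilon\le\omega G/4$. The selected index then satisfies $\|G_j(S)\|\ge\omega(G-\varepsilon)-\varepsilon\ge\omega G/2$, so $S\cup\{j\}\in\mathcal F_\alpha$. Also $\widehat D(j|S)\ge c\beta_{\min}^2>\tau(|S|)$, so the procedure continues.

By induction it reaches a first model $S\in\mathcal F_\alpha$ that contains $\mathcal M$. There $\beta^S=\beta^*$ and $G_j(S)=0$ for all $j$. Hence every gain is at most $C\varepsilon^2\le\tau(s)\le\tau(|S|)$, and the procedure stops. The first bound of Lemma 5 gives (2.2). $\square$

**Proof of Theorem 3.** We take $L=1$ in Steps 1–4.

*Step 1: the fillers.* For large $s$, the core has at most $s\log s$ columns. Its orthogonal complement therefore has dimension $n'\ge n/2$. Let $e'$ be the component of $e$ in this complement, and draw the fillers independently from $N(0,I/n')$ there.

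With probability tending to one, any $K$ fillers have Gram eigenvalues in $[1/2,2]$. This is the restricted isometry property of Gaussian matrices for $n'\ge CK\log p$ (Vershynin (2018), Chapter 10). With probability tending to one, we also have $\max_j(W_j^Te')^2\le C\log p$. Hence the residual $r_F$ of $e'$ on any set $F$ of fewer than $K$ fillers has $\|r_F\|^2\ge n'/2$.

Given $e'$ and $W_F$, the variables $W_j^Tr_F$ for the other fillers are independent $N(0,\|r_F\|^2/n')$. The probability that all their squares are below $\|r_F\|^2(\log p)/n'$ is at most $\exp(-p^{1/3})$. There are at most $p^K$ sets $F$, and $K\log p=o(p^{1/3})$.

By Fubini's theorem, we can thus fix fillers that satisfy the eigenvalue bounds and for which, with probability tending to one,
$$\text{every model with fewer than }K\text{ fillers leaves a filler with gain at least }\tfrac14\log p.\tag{4.5}$$
Because the core and the fillers are orthogonal, selections in one part do not change gains in the other.

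*Step 2: the first $2m$ selections.* Let $Y=\Theta\mu+\beta_ff+e$. There are at most $3m/2+1\le s$ relevant columns, and $x_m$ has coefficient $\Theta\gamma$. Let $\Theta\to\infty$ with everything else fixed. By Lemma 6(ii), FR then follows a transversal.

The difference of two copies of $d_t$ is orthogonal to $\mu$, to $f$ and to all columns outside their class. So the selected copy is the one maximizing $d_{t,i}^Te$. Call this transversal $\widehat S$. Fix $\Theta$ so large that $S_{2m}=\widehat S$ with probability at least $1-1/s$, and that the nonzero coefficients of $\Theta\mu$ are as large as required.

Let $\bar d_t$ be the average of the copies, and put $\zeta_t=\max_i(d_{t,i}-\bar d_t)^Te$. The vectors $d_{t,i}-\bar d_t$ have Gram matrix $(1-\eta)(I-11^T/q)$, and different classes are orthogonal. Hence the $\zeta_t$ are i.i.d., with variance at most one and mean
$$\bar\zeta\asymp\sqrt{\log q}\asymp\sqrt{\log\log s}.$$
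The vector $W_{\widehat S}^{\circ T}e$ is the sum of $(\zeta_t)$, padded with zeros, and a centered Gaussian vector whose covariance has bounded norm. Neither $\Sigma=W_{\widehat S}^{\circ T}W_{\widehat S}^\circ$ nor $\pi=\pi_{\widehat S}$ depends on the transversal. Therefore
$$\pi^T\Sigma^{-1}W_{\widehat S}^{\circ T}e=\nu+O_p(1),\qquad \nu=\frac{\bar\zeta\sqrt m}{\delta}\,\pi^T\Sigma^{-1}\pi\asymp\sqrt{s\log\log s}.$$
Since $\mu$ has no coefficients on the copies, (4.4) gives
$$\widehat D(f|\widehat S)=\{\beta_f-\nu+O_p(1)\}^2\,\|(I-P_{\widehat S})f\|^2.\tag{4.6}$$
The last factor equals $(1+\pi^T\Sigma^{-1}\pi)^{-1}\in[1/2,1]$.

*Step 3: proof of (i).* Take $\beta_f=0$. By Lemma 6(ii), all $q^{m/2}$ transversals belong to $\mathcal F_1$, which proves the count. The first model containing $\mathcal M$ is $\widehat S$, and (4.5) and (4.6) give the bound on the gain.

Models before $\widehat S$ miss the large coefficient of $x_m$. For $2m\le k\le K$,
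$$\|\widehat\beta^{S_k}-\beta^*\|\ge c\|P_{\widehat S}e\|\ge c\|W_{\widehat S}^Te\|\ge c\sqrt m\,\{\bar\zeta-O_p(1)\}.$$

*Step 4: proof of (ii).* Take $\beta_f=\nu+\frac14\sqrt{\log p}$. By (4.6), the gain of $f$ at $\widehat S$ is below $\frac14\log p$ with probability tending to one.

With probability tending to one, $\max_j|W_j^{\circ T}e|\le C\sqrt{\log s}$. By Lemma 6(i), the gain of every unselected copy is then at most
$$C\big(\sqrt{\log s}+m^{-1/2}\sqrt{\log p}\big)^2.$$
This is below $\frac14\log p$ when $p\ge s^C$ with $C$ large. By (4.5), FR selects only fillers from step $2m+1$ to step $K$. It therefore misses the relevant column $f$.

*Step 5: general $L$.* Place $\lfloor n/L\rfloor$ observations at each of the $L$ knots of the linear B-spline basis. Repeat the above design at each knot, and set any remaining rows to zero. After scaling, each block is $I_L\otimes W_j$.

Take constant coefficient functions. An orthogonal rotation of the $L$ replicates produces the model above together with $L-1$ independent pure noise replicates. Gains and squared errors add over the replicates.

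As $\Theta\to\infty$, ties are decided by the term linear in $\Theta$. So $\widehat S$ is unchanged and is independent of the noise replicates. These add a $\chi^2_{L-1}$ variable to the gain of $f$, and at least $c\chi^2_{2m(L-1)}$ to the squared error. Together with Step 3, this proves (i). $\square$

## 5. Conclusions

Under sparse eigenvalue conditions and with strong enough signals, forward selection stays inside a family of models whose size does not depend on $p$. For linear regression, the logarithm of that size has worst-case order $s\log\log s$. This quantity determines the stopping threshold, the signal needed for screening, and the estimation error of forward regression.

Two gaps remain, each of at most a factor $\log s/\log\log s$. One is the exact order for families other than least squares. The other is the exact least squares threshold when $L$ exceeds every power of $\log s$ while $L+\log p<s\log s$. The lower bounds are proved for FR only. They use exact ties and some large coefficients, so they describe the worst case rather than typical designs.

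## Supplementary Material

### S1 Proofs of Lemmas 1–6

**Proof of Lemma 1.** On vectors supported in a set of size at most $K$, the Hessians of $\ell$ and $\bar\ell$ have eigenvalues in $[-\kappa^2,-\kappa^{-2}]$. For such a function, three quantities at any point are of the same order: the gap to the maximum, the squared distance to the maximizer, and the squared norm of the gradient.

Apply this to $\bar\ell$ on $S'$ at the point $\beta^S$, where the gradient vanishes on $S$. This gives the first relation in (4.1). The claims about $\ell$ follow in the same way, using the coordinates $S\cup\{j\}$ for FR and the block $j$ for SC.

Taking $S'=S\cup\mathcal M$ gives $R(S)\asymp\|\beta^*-\beta^S\|^2$, and hence the lower bound in the second relation. For the upper bound, evaluate $\bar\ell$ at $\beta^*$ with its blocks outside $S$ set to zero. $\square$

**Proof of Lemma 2.** First consider a path of length at most $K-s$. For an integer $e$, let stretch $e$ consist of the steps taken from sets $S$ with $2^{-e-1}<R(S)\le2^{-e}$.

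Let $N_e=\mathcal M\setminus S$ for the first $S$ on the path with $R(S)\le2^{-e}$, and let $N_e=\emptyset$ if there is no such $S$. The sets $N_e$ decrease, and $\sum_{j\in N_e}\|\beta_j^*\|^2\le C2^{-e}$ by (4.1).

Fix a large integer $a=a(\kappa)$, and put $U=N_e\setminus N_{e+a}$ and $m_e=|U|$. Then $\sum_em_e\le as$. For $S$ in stretch $e$ we have $\mathcal M\setminus(S\cup U)\subset N_{e+a}$, so $R(S\cup U)\le C2^{-e-a}\le2^{-e-2}$. By (4.1),
$$\sum_{j\in U\setminus S}D(j|S)\ge c\{R(S)-R(S\cup U)\}\ge c2^{-e}.$$
Thus a nonempty stretch has $m_e\ge1$, and each of its gains is at least $c\alpha2^{-e}/m_e$. This proves the assertions and bounds the length of the path by $Cs$. For large $C_0$, a longer path would have an initial segment that contradicts this bound. $\square$

**Proof of Lemma 3.** For $J\subset T$, put $E(J)=\sum_I\|(\Delta_I)_J\|^2$. The increment of the fitted vector at step $t$ is the residual of $V_{j_t}\beta_{j_t}(t)$ on the earlier columns. Its squared norm is at least $c_0$, so $\|\beta_{j_t}(t)\|^2\ge c_0/\kappa$. The intervals of length one therefore give
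$$E(J)\ge(c_0/\kappa)|J|.\tag{S1.1}$$

We claim that every $J\subset T\setminus U_0$ satisfies
$$E(J)\le C\lambda^2\Phi,\qquad\text{where }\Phi=\sum_{j\in J}\phi_j(T\setminus J).\tag{S1.2}$$
Let $\Pi_t$ project on the span of the $V_j$ with $j\in J\cap\{j_1,\dots,j_t\}$, with $\Pi_t=\Pi_k$ for $t>k$. Put
$$y(t)=\Pi_k\{y_0-V_{T\setminus J}\beta_{T\setminus J}(t)\}.$$
The normal equations give $V_J\beta_J(t)=\Pi_ty(t)$. Since $\|\Pi_kx\|^2\le\kappa\|V_J^Tx\|^2$ and $V_j^Ty_0=G_j(A)$,
$$\|y(0)\|^2\le c_0|J|/4,\qquad \sum_I\|y(t'')-y(t')\|^2\le\kappa\Phi.$$
Each $(0,t]$ is a disjoint union of at most $C\lambda$ dyadic intervals. By the Cauchy–Schwarz inequality, any mutually orthogonal projections $Q_a$ and any times $t_a$ satisfy
$$\sum_a\|Q_ay(t_a)\|^2\le2\|y(0)\|^2+C\lambda\sum_I\sum_a\|Q_a\{y(t'')-y(t')\}\|^2\le\frac{c_0|J|}2+C\lambda\Phi.\tag{S1.3}$$

If $j_t\in J$, then
$$(\Pi_t-\Pi_{t-1})y(t)=(I-\Pi_{t-1})V_{j_t}\beta_{j_t}(t).$$
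This is a residual on a subset of the earlier columns, so its squared norm is at least $c_0$. Hence (S1.3) gives $|J|\le C\lambda\Phi$, and the right side of (S1.3) is at most $C\lambda\Phi$.

Next,
$$V_J(\Delta_I)_J=\Pi_{t''}\{y(t'')-y(t')\}+(\Pi_{t''}-\Pi_{t'})y(t').$$
The squared norms of the first terms sum to at most $\kappa\Phi$. Within one dyadic level, the projections $\Pi_{t''}-\Pi_{t'}$ are mutually orthogonal. Applying (S1.3) to each of the $C\lambda$ levels proves (S1.2).

Now put $H_0=T\cap U_0$, $J_i=T\setminus H_i$ and
$$H_{i+1}=H_i\cup\{j\in J_i:\phi_j(H_i)\ge\theta\}.$$
For $j\in J_{i+1}$ we have $\phi_j(H_{i+1})\le2\theta+2\phi_j(H_{i+1}\setminus H_i)$. So (S1.2) and Assumption W give
$$E(J_{i+1})\le C\lambda^2\theta|J_{i+1}|+C\lambda^2\{E(J_i)-E(J_{i+1})\}.$$
By (S1.1), the first term is at most $E(J_{i+1})/2$ if the constant in $\theta$ is small. Therefore $E(J_{i+1})\le(1-c/\lambda^2)E(J_i)$. By (4.3) and (S1.1), $J_i$ is empty after $C\lambda^3$ rounds. $\square$

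**Proof of Lemma 4.** Put $a=\Lambda^6$, $d=|H|L\le CwL$, and $\Gamma_j=V_j^TV_H$ for $j\notin A\cup H$. Call $j$ *heavy* if its squared Frobenius norm satisfies $\|\Gamma_j\|_F^2>\theta/(400a^2)$.

For any $U$ with $|A\cup H\cup U|\le K$, we have $\|V_U^TV_H\|\le\kappa$, and hence $\sum_{j\in U}\|\Gamma_j\|_F^2\le\kappa^2d$. As in (4.2), the number of heavy indices is at most
$$Ca^2d/\theta\le Cw\Lambda^{15}=Cm.$$

For a large constant $C'$, define
$$\mathcal U=\{u\in a\mathbb Z^d:\ \|u\|_1\le C'w\Lambda,\ \|u\|^2\le C'a^2w\Lambda\},\qquad U(u)=\{j:\|\Gamma_ju\|^2\ge\theta/8\}.$$
The same argument gives $|U(u)|\le C\|u\|^2/\theta\le Cm$ for $u\in\mathcal U$. Each $u/a$ is a sum of at most $C'w\Lambda/a$ signed coordinate vectors, so
$$\log|\mathcal U|\le(C'w\Lambda/a)\log(2d+1)\le Cw/\Lambda^4.$$
Let $\mathcal C(H)$ consist of the unions of the heavy set with $\lceil C\lambda\rceil$ sets $U(u)$, $u\in\mathcal U$. Its cardinality and the sizes of its members are as claimed.

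Fix a run, and put $v=\sum_I\xi_I(\Delta_I)_H$ with independent standard normal $\xi_I$. Obtain $u$ by rounding the coordinates of $v$ to neighboring multiples of $a$, independently and without bias. By (4.3),
$$\mathrm E\|u\|_1=\mathrm E\|v\|_1\le\sqrt{Cd\lambda w}\le Cw\Lambda,\qquad \mathrm E\|u\|^2\le C\lambda w+a^2d\le Ca^2w\Lambda.$$
Thus $\mathrm P(u\notin\mathcal U)\le2/50$ for large $C'$.

Suppose that $j$ is not heavy and $\phi_j(H)\ge\theta$. The Gaussian quadratic form $\|\Gamma_jv\|^2$ has mean $\phi_j(H)$ and second moment at most $3\phi_j(H)^2$. By the Paley–Zygmund inequality, it is at least $\theta/2$ with probability at least $1/12$.

Also $\mathrm E\|\Gamma_j(u-v)\|^2\le\theta/400$, so $\|\Gamma_j(u-v)\|^2>\theta/8$ has probability at most $1/50$. Consequently,
$$\mathrm P\{u\in\mathcal U,\ j\in U(u)\}\ge\tfrac1{12}-\tfrac3{50}>\tfrac1{50}.$$
For any set of such indices, some $u\in\mathcal U$ therefore covers a fraction $1/50$ of them. Since $\log|T|\le C\lambda$, repeating this $\lceil C\lambda\rceil$ times covers them all. $\square$

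**Proof of Lemma 5.** Let $N$ be a nonrandom $n\times d$ matrix with $\|N\|\le C$. A $1/2$-net of the unit sphere and the sub-Gaussian tail bound give, in Case N,
$$\mathrm P\{\|N^Te\|^2>C(d+x)\}\le e^{-x}.\tag{S1.4}$$
In Case G, Bernstein's inequality gives (S1.4) if the rows of $N$ have squared norm at most $CsL/n$ and $(d+x)sL/n\le C$. Both conditions hold below by Assumption E, since $d+x\le CsL\log p$.

Put $\delta_S=\widehat\beta^S-\beta^S$. Strong concavity gives $\|\delta_S\|\le C\|W_S^T(e+r)\|$. Applying (S1.4) with $x=t+\log|\mathcal F|$ and taking a union bound proves the first assertion, with failure probability at most $e^{-t}$.

Let $\Omega=\operatorname{diag}\{b''(W\beta^S)\}$, which is not random, and write
$$b'(W\widehat\beta^S)-b'(W\beta^S)=\Omega W\delta_S+\varrho.$$
In Case N, $\varrho=0$. In Case G, Taylor's theorem and Assumption E give
$$\|\varrho\|^2\le C\|W\delta_S\|_\infty^2\|W\delta_S\|^2\le C\frac{sL}n\{sL+h(s)+t\}^2\le C\{L+\log p+h(s)\}.$$
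The score equations imply $W_S^T(e+r-\varrho-\Omega W\delta_S)=0$. Hence
$$\widehat G_j(S)-G_j(S)=N^T(e+r-\varrho),\qquad N=W_j-W_S(W_S^T\Omega W_S)^{-1}W_S^T\Omega W_j.$$
This $N$ is nonrandom, has $L$ columns, and satisfies the conditions for (S1.4). Take $x=2\log p+\log|\mathcal F|$ and a union bound over $S$ and $j$. The additional failure probability is at most $1/p\le e^{-t}$. $\square$

**Proof of Lemma 6.** *Step 1: eigenvalues.* Let $T_\psi,T_\chi$ be the $m\times m$ lower triangular Toeplitz matrices of $\psi,\chi$. They commute, and $T_\psi^2+T_\chi^2=I$. The matrix expressing $(\tilde x,d)$ in terms of $(u,v)$ and its inverse are therefore
$$\mathsf U=\begin{pmatrix}T_\chi&T_\psi\\-T_\psi&T_\chi\end{pmatrix},\qquad \mathsf U^{-1}=\begin{pmatrix}T_\chi&-T_\psi\\T_\psi&T_\chi\end{pmatrix}.\tag{S1.5}$$

The sums $\sum_{k\le k_0}\sin(kx)/k$ are uniformly bounded, so $|\operatorname{Im}\psi|\le C\epsilon$ on the unit circle. The function $\sqrt{1-z^2}$ is Lipschitz on $|z|\le3/4$ and real on the real axis. So $|\operatorname{Im}\chi|\le C\epsilon$ as well.

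A finite Toeplitz matrix has norm at most the supremum of its symbol. Hence $\|T_\psi-T_\psi^T\|+\|T_\chi-T_\chi^T\|\le C\epsilon$. It follows that $\|\mathsf U^T-\mathsf U^{-1}\|\le C\epsilon$, and that $\Sigma_0=\mathsf U\mathsf U^T$ satisfies $\|\Sigma_0-I\|\le C\epsilon$.

Let $\mathsf P$ be the $0$–$1$ matrix that assigns each column to its class, so that $\|\mathsf P\|^2=q$. With $\tilde x_t$ in place of $x_t$, the prescribed Gram matrix after copying is
$$(1-\eta)I+\mathsf P\{\Sigma_0-(1-\eta)I\}\mathsf P^T=I+O(\epsilon^{1/4})$$
in operator norm. It is positive definite, so the copies exist. Passing to $x_t$ gives singular values in $[1/2-o(1),3/2+o(1)]$. On any $K$ columns, the terms $\pi_jf$ change these by at most $10^{-3/2}$. This proves Assumption W with $\kappa=5$.

*Step 2: part (i).* Let $\mathsf R$ be the triangular matrix expressing a transversal in the basis $v_1,u_1,v_2,\dots$. The coefficients of $\psi$, $\chi$ and $(1-z/2)^{\pm1}$ have bounded absolute sums. By (S1.5), $\mathsf R$ and $\mathsf R^{-1}$ have bounded absolute row and column sums.

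The same is then true of $(W_S^{\circ T}W_S^\circ)^{-1}$ for an initial segment $S$. The vector $W_S^{\circ T}W_j^\circ$ is part of a column of $\mathsf R\mathsf R^T$, with at most one entry changed by $1-\eta$. Hence $\|\beta_S(W_j^\circ)\|_1\le C$.

For (4.4), write
$$y+af=W_S\beta_S(y)+(I-P_S^\circ)y+\{a-\pi_S^T\beta_S(y)\}f,$$
and note that $(I-P_S^\circ)y$ is orthogonal to both $W_S$ and $f$.

*Step 3: coefficients of the $d_t$.* Suppose that $d_{t+k}$ is the last $d$ in $S$. Put $k'=k$ if $x_{t+k}\in S$, and $k'=k-1$ otherwise. By (S1.5) and (3.1), the coefficient of $d_t$ in $P_S^\circ\mu^0$ is
$$\sum_{l\le k}\chi_l-\gamma\sum_{l\le k'}\psi_l=\sum_{l>k}|\chi_l|+\gamma\sum_{l>k'}\psi_l\in[0,1].\tag{S1.6}$$
These coefficients sum to $O(k_0)$. Taking $S$ to be the whole transversal shows that $\|\mu-\mu^0\|=o(m^{-2})$. We may therefore use $\mu^0$ in place of $\mu$ below, with errors $o(1/m)$.

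*Step 4: gains before adding $f$.* Call $D(j|S)^{1/2}$ the score of $j$. When $d_t$ is next, the residual of $\mu^0$ is $\sum_{t'\ge t}(v_{t'}+\gamma u_{t'})$. When $x_t$ is next, it is the same vector minus $v_t$. So $d_t$ has score $1$ at the first of these steps, and $x_t$ has score $\gamma$ at both.

All later columns have residual norm at least one. At both steps, the following bounds hold.

- For $k\ge1$, the inner product of $d_{t+k}$ with the residual lies between $\chi(1)-\gamma\psi(1)=0$ and $1-\gamma\psi_1\le\gamma-\epsilon/4$.

- Let $A_k$ be the inner product of $\tilde x_{t+k}$ with the residual. It equals $\gamma\sum_{l\le k}\chi_l$ plus a partial sum of the $\psi_l$. Thus $0\le A_k\le7/4$ and $A_k\le A_{k-1}+\epsilon$. For $k\ge1$, the score of $x_{t+k}$ is at most $|A_k-A_{k-1}/2|\le7/8+\epsilon$.

- Let $d'$ be an unselected copy of some $d\in S$. The difference $d'-d$ is orthogonal to $\mu$ and to the other columns of $S$. It has inner product $-(1-\eta)$ with $d$ and squared norm $2(1-\eta)$. So the inner product of $d'$ with the residual of $\mu$ is $1-\eta$ times the coefficient (S1.6) of $d$, up to $o(1/m)$. Since $\|\Sigma_0-I\|\le C\epsilon$, the squared residual norm of $d'$ is $2(1-\eta)-(1-\eta)^2\{1+O(\epsilon)\}$. Its score is therefore at most $1-\eta/2<\gamma-\epsilon/4$.

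The intended column thus wins by a margin of at least $\epsilon/4-o(1/m)$.

*Step 5: adding $f$.* By Steps 2 and 3,
$$|\pi_j-\pi_S^T\beta_S(W_j^\circ)|=O(m^{-1/2}),\qquad |\pi_S^T\beta_S(\mu)|=O(m^{-1/4}).$$
By (4.4) and the orthogonality stated there, every score changes by $O(m^{-1/4})=o(\epsilon)$, and $f$ itself has score $O(m^{-1/4})$. Fillers have score zero. Finally, the copies in a class not yet entered remain exactly tied by symmetry. This proves (ii). $\square$
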